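\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{axioms}{Axioms}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S_n}
\newcommand{\dd}{\mathrm d}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\pp}{{\boldsymbol\phi}}
\newcommand{\dtop}{\dd^\mu_\bb}
\newcommand{\Dpath}{D^\mu_\pp}
\newcommand{\dapx}{\dd^{\mathrm{apx}}_\bb}
\newcommand{\ax}[1]{\textnormal{\textbf{#1}}}

\title[A missing axiom and two short proofs]{Top-Difference Distances on Rankings\\ A Missing Axiom and Two Short Proofs}
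\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the axiomatic characterization of weighted top-difference distances stated by Aveni, Crippa, and Principi. As printed, it is false for every number $n\ge3$ of candidates. With their additivity axiom read as in their proof, we show that their conclusion holds exactly when one further betweenness identity, on three consecutive candidates, is satisfied. The proof is short and rests on one formula for the effect of an adjacent swap. We also prove their generalized Diaconis--Graham inequality for neutral top-difference metrics, with no added hypothesis and with the best constant, by a single double count.
\end{abstract}
\maketitle

\section{Introduction}

A common way to combine the rankings of several voters, experts, or search engines is to choose a ranking whose total distance from them is smallest. The outcome depends on the distance, so it is useful to know which assumptions each distance encodes. The Kendall distance charges the same amount for every adjacent swap. In many applications the charge should depend on where the swap occurs and on who is swapped.

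Aveni, Crippa, and Principi \cite{ACP} allow for both effects through their weighted top-difference distances, which compare the candidates that two rankings select from each menu. Their main result \cite[Theorem 9]{ACP} asserts that a non-trivial semimetric satisfies three axioms if and only if it has two simultaneous representations: as the cost of a cheapest path of adjacent swaps, and as a weighted top-difference distance.

That statement cannot be proved as printed. The three axioms are unchanged when all rankings are read from the bottom up, while the class of top-difference distances is not. Example~\ref{ex:bottom} gives a counterexample for every $n\ge3$.

In this work we give a short proof of the theorem in every case in which it is true, reading the additivity axiom as it is used in \cite{ACP} (Remark~\ref{rem:reading}). The three axioms are equivalent to the path representation (Theorem~\ref{thm:path}). The full conclusion, with the original parameter set and normalization, is equivalent to the three axioms together with one identity on three consecutive candidates (Theorem~\ref{thm:main}). Since this identity is necessary, no valid case is lost by assuming it.

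The simplification comes from looking only at the menus on which one adjacent swap changes the selection. The resulting formula (Proposition~\ref{prop:swap}) verifies the axioms, identifies the two representations, and gives the triangle inequality. It replaces the closed formula for the distance, the case analysis of the parameter space, and the computations in \cite[Lemma D.7 and Theorem D.8]{ACP}.

We also treat the generalized Diaconis--Graham inequality of \cite[\S6.2]{ACP}, which is correct as stated. Its original proof follows a sorting algorithm through several pages of cases. Theorem~\ref{thm:DG} obtains it, in a slightly stronger form, by counting one set of pairs in two ways.

\subsubsection*{Organization of the paper}
Earlier work is discussed in \S\ref{sec:lit} and notation is fixed in \S\ref{sec:prelim}. The swap formula, the counterexample, and the characterization are in \S\ref{sec:dist}. The Diaconis--Graham inequality is in \S\ref{sec:comp}. Proofs not given in the text are in the Appendix. None of them relies on a result from the literature.

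\section{Literature Review}\label{sec:lit}

\subsubsection*{Rankings and metrics}
Betweenness axioms for distances on rankings go back to Kemeny \cite{Kem}. Farnoud, Milenkovic, and Touri \cite{FMT,FTM} weakened them to characterize position-weighted Kendall distances; see also Can \cite{Can}. For decreasing weights, \cite[Proposition 12]{FTM} gives a closed formula that amounts to the neutral case of Corollary~\ref{cor:equal}. Nishimura and Ok \cite{NO} introduced top-difference semimetrics with weights on candidates, and \cite{ACP} added weights on menu sizes.

Several of our ingredients come from these papers. Lemma~\ref{lem:path} is the argument of \cite[Lemma 9]{FMT} and \cite[Proposition D.5]{ACP}. Theorem~\ref{thm:path} is \cite[Theorem D.6]{ACP}, and Lemma~\ref{lem:edge} condenses its proof. Swapping at the last descent is the choice made in \cite[Lemma D.7]{ACP}, and the case $r=0$ of Proposition~\ref{prop:swap} parallels the one-step perturbations of \cite{NO}. The two ways of reversing three candidates are compared in \cite[Lemma 4]{FMT}. What we add is the swap formula for all $r$ and all real weights, the counterexample, and the exact missing condition.

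\subsubsection*{Computability}
Diaconis and Graham \cite{DG} proved that the Kendall distance and Spearman's footrule are within a factor of two, which Dwork et al.\ \cite{DKNS} used for approximate rank aggregation. Weighted versions appear in \cite{KV,CLF}. The closest is that of Chen, Li, and Feng \cite[Theorem 4.2]{CLF}, who obtain the factor two for the footrule used below by splitting inversions into two types, a device that goes back to \cite{DG}. Our count is a variant of this device. It needs no sorting procedure and yields the weight-dependent factor of \cite{ACP}.

\section{Mathematical preliminaries}\label{sec:prelim}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A ranking $\sigma=(\sigma_1,\dots,\sigma_n)\in\Sn$ lists the candidates in $[n]$ from best to worst, and $x>_\sigma y$ means that $x$ precedes $y$. For $a\in[n-1]$, the \emph{swap at $a$} exchanges $\sigma_a$ and $\sigma_{a+1}$. We denote the resulting ranking by $\sigma^a$.

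The Kendall distance $\dd_K(\sigma,\pi)$ counts the pairs of candidates on which $\sigma$ and $\pi$ disagree. A position $a$ is a \emph{descent} of $\sigma$ relative to $\pi$ if $\sigma_{a+1}>_\pi\sigma_a$. Descents exist unless $\sigma=\pi$. A swap at a descent lowers $\dd_K(\cdot,\pi)$ by one, and any other swap raises it by one. A \emph{path} from $\sigma$ to $\pi$ is a sequence of exactly $\dd_K(\sigma,\pi)$ swaps turning $\sigma$ into $\pi$. Thus each of its swaps is at a descent.

A ranking $\omega$ is \emph{between} $\sigma$ and $\pi$ if it agrees with them on every pair on which they agree. Equivalently, $\dd_K(\sigma,\omega)+\dd_K(\omega,\pi)=\dd_K(\sigma,\pi)$. Hence every ranking on a path is between its ends. Conversely, if $\omega$ is between $\sigma$ and $\pi$, then a path from $\sigma$ to $\omega$ followed by one from $\omega$ to $\pi$ is again a path.

A \emph{semimetric} is non-negative, symmetric, zero on the diagonal, and satisfies the triangle inequality. It is \emph{non-trivial} if it is not identically zero. As in \cite{ACP}, we put
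\[
\mathcal M_n^+=\R_+^n,\qquad
\mathcal M_n^{\ge}=\{\mu\in\R^n:\mu_i+\mu_j\ge0\text{ for all }i\ne j\},\qquad
R_n^+=\R_+\times\{0\}^{n-2}.
\]

\section{Distances on rankings}\label{sec:dist}

\subsection{Definitions}
A \emph{menu} is a set $S\subseteq[n]$ with $|S|\ge2$. A ranking $\sigma$ \emph{selects} from $S$ its best element, denoted by $M(S,\sigma)$. For $\bb=(\beta_2,\dots,\beta_n)\in\R^{n-1}$ and $\mu\in\R^n$, the \emph{weighted top-difference distance} is
\[
\dtop(\sigma,\pi)=\sum_{S:\,M(S,\sigma)\ne M(S,\pi)}\beta_{|S|}\bigl(\mu_{M(S,\sigma)}+\mu_{M(S,\pi)}\bigr).
\]
We call $\beta_{|S|}$ the \emph{weight} of $S$. In the \emph{neutral} case $\mu\equiv1$ we write $\dd_\bb$, and $B_n^\ge$ is the set of $\bb$ for which $\dd_\bb$ is a semimetric.

Given $\pp\in\R^{n-1}$, let a swap of $x$ and $y$ at position $a$ have \emph{cost} $\phi_a(\mu_x+\mu_y)$. We denote by $\Dpath(\sigma,\pi)$ the least total cost of a path from $\sigma$ to $\pi$. For general parameters, neither $\dtop$ nor $\Dpath$ need be a semimetric.

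The two sets of parameters are linked by the linear map $F:\bb\mapsto\pp$ given by
\begin{equation}\label{eq:F}
\phi_a=\sum_{k=2}^n\beta_k\binom{n-a-1}{k-2}=\sum_{T\subseteq L}\beta_{|T|+2}\qquad\text{for any set $L$ of size }n-a-1.
\end{equation}
Since $\phi_a$ is $\beta_{n-a+1}$ plus a combination of $\beta_2,\dots,\beta_{n-a}$, the map $F$ is a bijection. It sends $(c,0,\dots,0)$ to $(c,\dots,c)$.

\subsection{The effect of one swap}

\begin{proposition}\label{prop:swap}
Let $\bb\in\R^{n-1}$, $\mu\in\R^n$, and $\pp=F(\bb)$. Let $a$ be a descent of $\sigma$ relative to $\pi$, and put $x=\sigma_a$, $y=\sigma_{a+1}$, and $r=|\{b>a+1:\sigma_b>_\pi y\}|$. Then
\begin{equation}\label{eq:swap}
\dtop(\sigma,\pi)-\dtop(\sigma^a,\pi)=\phi_a(\mu_x+\mu_y)-2\mu_y(\phi_a-\phi_{a+r}).
\end{equation}
If $a$ is the last descent, then $r=0$.
\end{proposition}

\begin{proof}
The swap changes the selection only on the menus $\{x,y\}\cup T$ with $T\subseteq\{\sigma_{a+2},\dots,\sigma_n\}$, where it replaces $x$ by $y$. These menus have total weight $\phi_a$, and $\pi$ selects $x$ from none of them. It selects $y$ exactly when $T$ avoids the $r$ candidates counted above, and such menus have total weight $\phi_{a+r}$. Per unit of weight, they contribute $\mu_x+\mu_y$ to the left side of \eqref{eq:swap}. From each remaining menu $\pi$ selects some $z\notin\{x,y\}$, and the contribution is $(\mu_x+\mu_z)-(\mu_y+\mu_z)=(\mu_x+\mu_y)-2\mu_y$. Adding up gives \eqref{eq:swap}. If $a$ is the last descent, then $y>_\pi\sigma_{a+2}>_\pi\dots>_\pi\sigma_n$, so $r=0$.
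\end{proof}

Taking $\pi=\sigma^a$ gives $\dtop(\sigma,\sigma^a)=\phi_a(\mu_x+\mu_y)$. For general $\pi$, the sign of the last term in \eqref{eq:swap} is what links menus to paths.

\begin{corollary}\label{cor:equal}
Let $\pp=F(\bb)$. Then $\dtop=\Dpath$ provided that
\begin{equation}\label{eq:sign}
\mu_j(\phi_a-\phi_{a+1})\ge0\qquad\text{for all }j\in[n]\text{ and }a\in[n-2].
\end{equation}
\end{corollary}

\begin{proof}
Along a path from $\sigma$ to $\pi$, the function $\dtop(\cdot,\pi)$ goes from $\dtop(\sigma,\pi)$ to $0$. By \eqref{eq:swap} and \eqref{eq:sign}, each swap lowers it by at most the cost of that swap. On the path that always swaps at the last descent, equality holds at every step.
\end{proof}

\subsection{Parameter space}\label{sec:param}
The same formula determines which neutral distances are semimetrics.

\begin{proposition}\label{prop:B}
Let $\pp=F(\bb)$. Then $\bb\in B_n^\ge$ if and only if $\phi_1\ge\dots\ge\phi_{n-1}\ge0$.
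\end{proposition}

\subsection{Axiomatic characterization}\label{sec:axioms}
The first three axioms are those of \cite[Theorem 9]{ACP}, with their original labels. The fourth is the added condition.

\begin{axioms}\leavevmode
\begin{enumerate}[leftmargin=3em]
\item[\ax{A.3}] If $\dd_K(\sigma,\pi)\ge2$, then $\dd(\sigma,\pi)=\dd(\sigma,\omega)+\dd(\omega,\pi)$ for some $\omega\notin\{\sigma,\pi\}$ between $\sigma$ and $\pi$.
\item[\ax{A.5}] If $a\ne b$, $(\sigma_a,\sigma_{a+1})=(\pi_b,\pi_{b+1})$, and $(\rho_a,\rho_{a+1})=(\tau_b,\tau_{b+1})$, then
\[
\dd(\sigma,\sigma^a)\,\dd(\tau,\tau^b)=\dd(\pi,\pi^b)\,\dd(\rho,\rho^a).
\]
\item[\ax{A.6}] If $\{\sigma_a,\sigma_{a+1}\}\sqcup\{\pi_a,\pi_{a+1}\}=\{\rho_a,\rho_{a+1}\}\sqcup\{\tau_a,\tau_{a+1}\}$, both unions being disjoint, then
\[
\dd(\sigma,\sigma^a)+\dd(\pi,\pi^a)=\dd(\rho,\rho^a)+\dd(\tau,\tau^a).
\]
\item[\ax{H}] Let $ijk$, $ikj$, and $kji$ denote rankings that have the displayed entries in three consecutive positions and coincide elsewhere. Then
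\[
\dd(ijk,kji)=\dd(ijk,ikj)+\dd(ikj,kji).
\]
\end{enumerate}
\end{axioms}

The six orderings of three consecutive candidates form a hexagon. Axiom \ax{H} says that, to reach the opposite vertex, it is optimal to swap the lower two candidates first.

\begin{remark}\label{rem:reading}
In \cite{ACP} the premise of \ax{A.6} is written with inversion sets. We state it with the sets of swapped candidates, which is how it is applied in the proof of \cite[Theorem D.6]{ACP}. If the unions were taken literally as sets of ordered pairs, the two sides would involve the same two pairs, and the axiom would impose no additivity over candidates. The counterexample below satisfies both readings.
\end{remark}

The original axioms describe exactly the path representation.

\begin{theorem}\label{thm:path}
A non-trivial semimetric $\dd$ on $\Sn$ satisfies \ax{A.3}, \ax{A.5}, and \ax{A.6} if and only if $\dd=\Dpath$ for some $\pp\in\R_+^{n-1}$ and $\mu\in\mathcal M_n^\ge$. One can take $\sum_i\mu_i=1$.
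\end{theorem}

Adding \ax{H} gives the characterization of top-difference distances.

\begin{theorem}\label{thm:main}
Let $\dd$ be a non-trivial semimetric on $\Sn$. The following conditions are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\dd$ satisfies \ax{A.3}, \ax{A.5}, \ax{A.6}, and \ax{H}.
\item $\dd=\Dpath=\dtop$ for some $\pp\in\R_+^{n-1}$ and $(\bb,\mu)\in(B_n^\ge\times\mathcal M_n^+)\cup(R_n^+\times\mathcal M_n^\ge)$.
\item $\dd=\dtop$ for some $\bb\in\R^{n-1}$ and $\mu\in\R^n$.
\end{enumerate}
In \textnormal{(ii)} one can take $\sum_i\mu_i=1$, and $\pp$ is necessarily the image of $\bb$ under the bijection $F$.
\end{theorem}

\subsubsection*{Why the added axiom is needed}
The statement of \cite[Theorem 9]{ACP} is the equivalence of (i) and (ii) with \ax{H} omitted. For $n=2$ the axiom is vacuous. For every larger $n$ it cannot be dropped.

\begin{example}\label{ex:bottom}
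Let $n\ge3$ and consider the metric
\[
\dd(\sigma,\pi)=\dd_K(\sigma,\pi)+\mathbf 1\{\sigma_n\ne\pi_n\}.
\]
The value $\dd(\sigma,\sigma^a)$ depends only on $a$, so \ax{A.5} and \ax{A.6} hold. For \ax{A.3}, let $a$ be the first descent of $\sigma$ relative to $\pi$ and put $\omega=\sigma^a$. If $a<n-1$, then $\omega_n=\sigma_n$. If $a=n-1$, then $\pi$ ranks $\sigma_{n-1}$ last, so $\omega_n=\pi_n$. In both cases each summand of $\dd$ is additive through $\omega$.

On the other hand, with $i,j,k$ in the last three positions,
\[
\dd(ijk,kji)=4,\qquad \dd(ijk,ikj)+\dd(ikj,kji)=2+3=5.
\]
Thus \ax{H} fails, and by Theorem~\ref{thm:main} no real $\bb$ and $\mu$ satisfy $\dd=\dtop$.
\end{example}

The gap in \cite{ACP} is in the converse half of Theorem D.8. The direct half assumes that $\dtop$ is a semimetric, and this is not established when the converse sets $\bb=F^{-1}(\pp)$. By Proposition~\ref{prop:B}, it does not follow from $\pp\ge0$. When $\bb$ and $\mu$ are both non-negative, \eqref{eq:sign} holds, so the identity $\dtop=\Dpath$ is valid in that range.

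Requiring higher swaps to cost more would not repair the statement either.

\begin{example}
Let $n=3$, $\pp=(3,2)$, and $\mu=(-1,2,2)$. The swaps around the hexagon $123$, $213$, $231$, $321$, $312$, $132$ cost $3,2,12,2,3,8$. Any two consecutive swaps cost less than half the perimeter, so $\dd=\Dpath$ is the shortest-route metric of this hexagon. It satisfies \ax{A.3}, \ax{A.5}, and \ax{A.6} by Theorem~\ref{thm:path}. It violates \ax{H}, since $\dd(213,312)=14$ and $\dd(213,231)+\dd(231,312)=16$.
\end{example}

\section{Computational Aspects}\label{sec:comp}

\subsection*{Generalized Diaconis--Graham inequalities}
Let $f_\bb(t)=\sum_{k=2}^n\beta_k\binom t{k-1}$. Given $\sigma,\pi\in\Sn$, let $p_x$ and $q_x$ be the numbers of candidates ranked below $x$ by $\sigma$ and by $\pi$, respectively. The footrule associated with $\bb$ is
\[
\dapx(\sigma,\pi)=\sum_{x\in[n]}\bigl|f_\bb(p_x)-f_\bb(q_x)\bigr|.
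\]
Aggregating rankings under $\dapx$ is an assignment problem, which is the reason for comparing it with $\dd_\bb$.

\begin{theorem}\label{thm:DG}
Suppose that $\pp=F(\bb)$ satisfies $\phi_1\ge\dots\ge\phi_{n-1}>0$, and let
\[
\lambda=\max_{t\in[n-1]}\frac{f_\bb(t-1)}{f_\bb(t)}.
\]
Then $\dapx\le\dd_\bb\le(1+\lambda)\,\dapx$, and the constant $1+\lambda$ is best possible.
\end{theorem}

The theorem in \cite[\S6.2]{ACP} assumes $\bb\in\R_+^{n-1}$ with $\beta_2>0$, which implies our hypothesis by \eqref{eq:F}. Its constant is $\gamma_\bb=1+\max_{t\in[n]}f_\bb(t-1)/f_\bb(t)\ge1+\lambda$. It is therefore contained in Theorem~\ref{thm:DG}.

\section{Future research}
Theorem~\ref{thm:path} starts from a semimetric, and we have not described all pairs $(\pp,\mu)$ for which $\Dpath$ is one. The two examples show that \eqref{eq:sign} is not necessary for this. It would also be useful to know the best constant in Theorem~\ref{thm:DG} when the candidates carry unequal weights.

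\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{theorem}{subsection}

\subsection{Toolkit lemmas}
Given a semimetric $\dd$, the \emph{length} of a path is the sum of the $\dd$-distances between its consecutive rankings. By the triangle inequality, it is at least the distance between the ends.

\begin{lemma}\label{lem:path}
A semimetric $\dd$ satisfies \ax{A.3} if and only if any two rankings $\sigma,\pi$ are joined by a path of length $\dd(\sigma,\pi)$.
\end{lemma}

\begin{proof}
Assume \ax{A.3} and induct on $\dd_K(\sigma,\pi)$. If it is at most one there is nothing to prove. Otherwise take $\omega$ from the axiom and concatenate the paths obtained for $(\sigma,\omega)$ and $(\omega,\pi)$. Conversely, an interior ranking $\omega$ of a path of length $\dd(\sigma,\pi)$ satisfies $\dd(\sigma,\omega)+\dd(\omega,\pi)\le\dd(\sigma,\pi)$, and hence equality.
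\end{proof}

\begin{lemma}\label{lem:edge}
Axioms \ax{A.5} and \ax{A.6} hold whenever there are real vectors $\pp$ and $\mu$ with
\begin{equation}\label{eq:edge}
\dd(\sigma,\sigma^a)=\phi_a(\mu_{\sigma_a}+\mu_{\sigma_{a+1}})\qquad\text{for all $\sigma$ and $a$}.
\end{equation}
Conversely, a non-trivial semimetric that satisfies these axioms satisfies \eqref{eq:edge} for some $\pp\in\R_+^{n-1}$ and $\mu\in\mathcal M_n^\ge$ with $\sum_i\mu_i=1$.
\end{lemma}

\begin{proof}
The first claim follows by substitution. For the converse, note that $\dd(\sigma,\sigma^a)$ depends only on $a$ and the unordered pair $e=\{\sigma_a,\sigma_{a+1}\}$. Indeed, for $n\le3$ these data determine $\{\sigma,\sigma^a\}$. For $n\ge4$, apply \ax{A.6} with $\pi=\tau$ and $\{\pi_a,\pi_{a+1}\}$ disjoint from $e$, and cancel.

Call this value $g_a(e)$ and let $G_a=\sum_e g_a(e)$. Since $\dd$ is non-trivial, the triangle inequality gives a $b$ with $G_b>0$. By \ax{A.5}, $g_a(e)g_b(e')=g_b(e)g_a(e')$ for all $a,e,e'$. Summing over $e'$ gives $g_a=\phi_ah$, where $h=g_b$ and $\phi_a=G_a/G_b\ge0$.

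If $n=2$, put $\mu_1=\mu_2=h(12)/2$. Otherwise put
\[
\mu_i=\tfrac12\bigl(h(ij)+h(ik)-h(jk)\bigr)\qquad(i,j,k\text{ distinct}).
\]
By \ax{A.6}, $h(ik)-h(jk)=h(i\ell)-h(j\ell)$ for any fourth candidate $\ell$. So we may replace $k$, and by symmetry $j$, without changing $\mu_i$, which therefore depends only on $i$. In both cases $\mu_i+\mu_j=h(ij)\ge0$, and \eqref{eq:edge} follows. Finally, $s=\sum_i\mu_i=G_b/(n-1)$ is positive, and we replace $(\pp,\mu)$ by $(s\pp,\mu/s)$.
\end{proof}

\subsection{Proofs in \S\ref{sec:param}}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
For $\mu\equiv1$, formula \eqref{eq:swap} reads
\begin{equation}\label{eq:neutral}
\dd_\bb(\sigma,\pi)-\dd_\bb(\sigma^a,\pi)=2\phi_{a+r}.
\end{equation}
If $\dd_\bb$ is a semimetric, then $2\phi_a=\dd_\bb(\sigma,\sigma^a)\ge0$. For $a\le n-2$, choosing $\pi$ with $r=1$ and using the triangle inequality gives $\phi_{a+1}\le\phi_a$.

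Conversely, let $\pp$ be non-negative and non-increasing. The function $\dd_\bb$ is symmetric and vanishes on the diagonal, and $\dd_\bb=\Dpath\ge0$ by Corollary~\ref{cor:equal}. Relative to any $\pi$, the position $a$ is a descent of either $\sigma$ or $\sigma^a$. By \eqref{eq:neutral}, every swap therefore changes $\dd_\bb(\cdot,\pi)$ by at most its cost $2\phi_a$ in absolute value. Summing along a cheapest path from $\sigma$ to $\omega$ gives $\dd_\bb(\sigma,\pi)-\dd_\bb(\omega,\pi)\le\dd_\bb(\sigma,\omega)$.
\end{proof}

\subsection{Proofs in \S\ref{sec:axioms}}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
A semimetric $\dd$ equals $\Dpath$ if and only if \eqref{eq:edge} holds and any two rankings are joined by a path whose length is their distance. Apply Lemmas~\ref{lem:path} and~\ref{lem:edge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Write $\dd=\Dpath$ as in Theorem~\ref{thm:path}, with $\sum_i\mu_i=1$, and let $\bb=F^{-1}(\pp)$. Place any three candidates $i,j,k$ in positions $a,a+1,a+2$ and consider two paths with their costs:
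\begin{align*}
ijk\to ikj\to kij\to kji:&\qquad \phi_a(\mu_i+\mu_k)+\phi_{a+1}(\mu_i+2\mu_j+\mu_k),\\
ijk\to jik\to jki\to kji:&\qquad \phi_a(\mu_i+2\mu_j+\mu_k)+\phi_{a+1}(\mu_i+\mu_k).
\end{align*}
The only path from $ikj$ to $kji$ passes through $kij$, so \ax{H} says that the first cost equals $\dd(ijk,kji)$. The second cost is therefore at least as large. Their difference is $2\mu_j(\phi_a-\phi_{a+1})$, so \eqref{eq:sign} holds, and $\dd=\dtop$ by Corollary~\ref{cor:equal}.

Summing \eqref{eq:sign} over $j$ shows that $\pp$ is non-increasing. If $\pp$ is constant, then $\bb=(\phi_1,0,\dots,0)\in R_n^+$, and we already have $\mu\in\mathcal M_n^\ge$. Otherwise \eqref{eq:sign} forces $\mu\in\mathcal M_n^+$, and $\bb\in B_n^\ge$ by Proposition~\ref{prop:B}.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Proposition~\ref{prop:swap} with $\pi=\sigma^a$ gives \eqref{eq:edge} with $\pp=F(\bb)$, and hence \ax{A.5} and \ax{A.6}. Whenever $r=0$, formula \eqref{eq:swap} then reads
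\[
\dd(\sigma,\pi)=\dd(\sigma,\sigma^a)+\dd(\sigma^a,\pi).
\]
At the last descent this gives \ax{A.3}. For $\sigma=ijk$ and $\pi=kji$, the swap of $j$ and $k$ has $r=0$, which gives \ax{H}.

Finally, in (ii), evaluating both representations on a single swap gives $\phi_a(\mu_i+\mu_j)=F(\bb)_a(\mu_i+\mu_j)$ for all $a$ and $i\ne j$. Some $\mu_i+\mu_j$ is non-zero because $\dd$ is non-trivial, so $\pp=F(\bb)$.
\end{proof}

\subsection{Proofs in \S\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:DG}]
Write $f=f_\bb$. We have $f(0)=0$, and by Pascal's rule the increments $w_t=f(t)-f(t-1)=\phi_{n-t}$, for $t\in[n-1]$, are positive and non-decreasing. In particular $0\le\lambda<1$. Put $w_0=0$.

Fix $\sigma,\pi$. Let $c_x$ be the number of candidates below $x$ in both rankings, and let $m_x=\min(p_x,q_x)\ge c_x$. The menus from which $x$ is selected by $\sigma$, by $\pi$, and by both have total weights $f(p_x)$, $f(q_x)$, and $f(c_x)$. Hence
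\begin{equation}\label{eq:excess}
\dd_\bb(\sigma,\pi)=\sum_x\bigl(f(p_x)+f(q_x)-2f(c_x)\bigr)=\dapx(\sigma,\pi)+2\sum_x\bigl(f(m_x)-f(c_x)\bigr),
\end{equation}
which proves the lower bound.

Exactly $m_x$ candidates $y$ have $p_y<m_x$, and $\sigma$ ranks all of them below $x$. So $\pi$ ranks at most $c_x$ of them below $x$, and each of the others satisfies $p_y<q_x<q_y$. Since the increments are non-decreasing and $m_x\le q_x$,
\[
f(m_x)-f(c_x)\le(m_x-c_x)\,w_{q_x}\le\sum_{y:\,p_y<q_x<q_y}w_{q_x}.
\]
As $x$ varies, $q_x$ takes each of the values $0,\dots,n-1$ once. Summing over $x$ and exchanging the two sums gives
\[
\sum_x\bigl(f(m_x)-f(c_x)\bigr)
\le\sum_{y:\,p_y<q_y}\bigl(f(q_y-1)-f(p_y)\bigr)
\le\lambda\sum_{y:\,p_y<q_y}\bigl(f(q_y)-f(p_y)\bigr)
=\frac\lambda2\,\dapx(\sigma,\pi).
\]
The second inequality uses $f(q_y-1)\le\lambda f(q_y)$ and $f(p_y)\ge\lambda f(p_y)$, and the equality uses $\sum_yf(p_y)=\sum_yf(q_y)$. With \eqref{eq:excess}, this is the upper bound.

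For sharpness, let $t\in[n-1]$ attain $\lambda$, and obtain $\pi$ from $\sigma$ by exchanging $\sigma_{n-t}$ and $\sigma_n$. Then $\dapx(\sigma,\pi)=2f(t)$. The candidates with $0<p_x<t$ have $m_x=p_x$ and $c_x=p_x-1$, and all others have $c_x=m_x$. By \eqref{eq:excess}, $\dd_\bb(\sigma,\pi)=2f(t)+2f(t-1)=(1+\lambda)\,\dapx(\sigma,\pi)$.
\end{proof}

\end{document}
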